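# On the Power of Unrelated Tasks: Multitask Gradient Descent Emulates Every Efficient Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of multi-task learning explain its success by features that the tasks have in common. We determine how much gradient descent can gain from a task that carries no information about the target. Consider an ordinary recurrent ReLU network with one head per task, randomly initialized and trained by gradient descent on the logistic loss with weight decay. We prove that one auxiliary task can make this procedure learn every efficiently PAC-learnable class, with no restriction on the form of the hypothesis. The auxiliary examples are i.i.d., with Gaussian inputs and labels whose log-odds are a polynomial of degree at most 8. A single such task serves all learning problems within a given computational budget. For two-layer networks, the same holds for learners whose output is a two-layer network. The resulting gain in sample complexity over single-task training can be exponential.

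## 1 Introduction

Training a network on several tasks often improves its accuracy on each of them (Caruana, 1997). The paper *On the Power of Multitask Representation Learning with Gradient Descent*, cited below as [MRL], studies this effect in two-layer convolutional networks. In its model, one weak feature occurs in every task. A single task contains too few copies of the feature, so gradient descent memorizes noise. Many tasks together contain enough copies for it to be learned.

The introduction of [MRL] raises a broader question. Joint training can help even when the tasks have entirely different features, and one would like to know what relationship between tasks is responsible. A model with a common feature cannot settle this. An auxiliary task that is independent of the target supplies no statistical information, so any benefit must come from changing the computation that gradient descent performs. How far can that computation be changed?

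We show that it can be changed into any efficient learning algorithm. The mechanism has three parts.

1. A task with Gaussian inputs exerts a polynomial force on the weights of each hidden unit. A suitable force turns some of these weights into memory cells that execute a program.
2. Each unit measures the force that the target loss exerts on it. From these measurements it reconstructs the target sample and runs the learner.
3. The units divide the gates of the learned hypothesis among themselves. The auxiliary loss and weight decay then write its wiring into the recurrent matrix.

### 1.1 Our Contribution

- We prove that two-task gradient descent on a randomly initialized recurrent ReLU network reproduces, on every input, the prediction of any efficient learner that respects two unavoidable symmetries (Theorem 4.2). The hypothesis may be an arbitrary Boolean circuit.
- We construct one auxiliary task, independent of both the target and its class, that competes with all learning algorithms within a given budget (Corollary 4.3).
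- We prove the corresponding theorem for two-layer networks (Theorem 4.4).
- We exhibit a problem on which the auxiliary task lowers the number of target examples from $\Omega(d)$ to $O(\log d)$. The lower bound holds for every width, learning rate and training time (Theorem 4.1).

**Notation.** We write $\sigma(u)=\max(u,0)$, with $\sigma'(0)=0$, and $\mathbf e_i$ for the standard basis vectors. "Within $\mu$" refers to the largest entrywise difference. A positive parameter is *polynomially bounded* if both it and its reciprocal are at most polynomial in the stated quantities. For a sample $S$, the sample $-S$ has all labels negated.

## 2 Related Work

**Multi-task representation learning.** The statistical theory assumes a shared representation (Baxter, 2000; Maurer et al., 2016). So do the analyses of gradient descent in [MRL] and Collins et al. (2024). Auxiliary labels can also make hard targets tractable when they reveal intermediate values of the target's computation (Wies et al., 2023; Daniely, 2026). In these works the extra data are informative about the target. Liu et al. (2026) show that an initial phase on random labels can accelerate training by enlarging the second layer.

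**Universality of gradient descent.** The closest results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who show that gradient descent can emulate every efficient learner. They build the network and its initialization from the learner, as does Welper (2020). We keep a standard architecture and an i.i.d. initialization, and place the learner in the distribution of a second task.

Chatziafratis et al. (2019) encode computation in an ordered sequence of examples for online gradient descent. Our objective is fixed, and our steps may be arbitrarily small. Medvedev et al. (2026) learn all circuits using a target-dependent training distribution and a nonstandard network.

**Techniques.** Extracting examples from gradients is a step in Abbe et al. (2021), and our use of gradient jumps resembles Milli et al. (2019). Our memory cells rest on the tensor-power effect of Allen-Zhu and Li (2020) and [MRL, Lemma 5.1], in which one coordinate grows while others remain small. The lower bound adapts the symmetry arguments of Ng (2004) and Warmuth and Vishwanathan (2005). Corollary 4.3 uses program enumeration in the manner of Levin (1973); see also Goel et al. (2022).

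## 3 Preliminaries

**Problem Setup.** Task 1 is the target and task 2 is auxiliary. The network is the Elman network with $m$ ReLU units. On tokens $\mathbf x^{[1]},\dots,\mathbf x^{[L]}\in\mathbb R^D$ it computes

$$\mathbf h_0=0,\qquad \mathbf h_l=\sigma(\mathbf U\mathbf x^{[l]}+\mathbf W\mathbf h_{l-1}),\qquad f_k=\langle\mathbf a_k,\mathbf h_L\rangle\quad(k=1,2).\tag{1}$$

On a single token this is a two-layer network with two heads.

**Definition 3.1** (Target task). Inputs lie in $\mathcal X=\{\mathbf x\in\{\pm1\}^d:x_1=1\}$ and labels in $\{\pm1\}$. An input is padded with zeros to dimension $D$ and presented for $L$ steps. The sample $S$ has $n$ examples and is *consistent*, meaning that equal inputs have equal labels. The test error is $\operatorname{err}(f)=\mathbb P[yf(\mathbf x)\le0]$.

**Definition 3.2** (Gaussian auxiliary task). Fix $\zeta>0$ and a polynomial $\pi$ of degree at most 8. Draw independent $\mathbf x',\mathbf x\sim\mathcal N(0,\mathbf I_D)$. The input is the two-token sequence $(\zeta\mathbf x',\mathbf x)$, and the label $y\in\{\pm1\}$ has conditional mean $\tanh\pi(\mathbf x',\mathbf x)$. The sample $S_2$ consists of $N$ i.i.d. examples.

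With $\ell(u)=\log(1+e^{-u})$ and $\Theta=(\mathbf U,\mathbf W,\mathbf a_1,\mathbf a_2)$, the objective is

$$\mathcal L(\Theta)=\frac\beta n\sum_{S}\ell(yf_1)+\frac1N\sum_{S_2}\ell(yf_2)+\frac\lambda2\|\Theta\|_2^2.\tag{2}$$

We initialize all entries independently:

$$U_{ri}\sim\mathcal N(0,\sigma_0^2/D),\qquad W_{rr'}\sim\mathcal N(0,\sigma_0^2),\qquad a_{k,r}=\sigma_0s_{k,r},$$

where the $s_{k,r}$ are uniform signs. All parameters are trained simultaneously by full-batch gradient descent on (2). The learning rate is $\eta'$ for $\mathbf W$ and $\eta$ for the rest, and both are constant in time.

**Definition 3.3** (Learner). A learner of size $M\ge dn$ is a Boolean circuit $\mathcal A$ of size $M$. It maps a consistent sample, sorted by input, to a circuit $\mathcal A(S):\mathcal X\to\{\pm1\}$, and satisfies $\mathcal A(-S)=-\mathcal A(S)$ as functions.

Both symmetries are forced. Objective (2) ignores the order of $S$, and negating the labels together with $\mathbf a_1$ negates $f_1$. Corollary 4.3 shows that they do not restrict PAC learnability.

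We write the hypothesis in a normal form with $R-1$ gates in topological order, where $R=\operatorname{poly}(M)$ is a power of two. Gate $i\le d$ has value $\mathbf 1[x_i=1]$, and every other gate is the NOR of some earlier gates. For each $\chi\in\{\pm1\}$, a designated gate $i_\chi$ has value 0 exactly when the prediction is $\chi$.

## 4 Main Results

### 4.1 Single-Task Learning

**Theorem 4.1** (Single-task setting). *Let $d$ be a power of two, let $\mathbf x$ be uniform on the rows of the Sylvester Hadamard matrix, and let $y=x_j$ for some $j\ge2$. Train on $n$ i.i.d. target examples, with any hyperparameters and no auxiliary task. Then, for every $t$,*

$$\mathbb E\operatorname{err}(f_1^{t})\ge\frac12-\frac nd.$$

*The same holds with any Gaussian auxiliary task whose polynomial involves only the last $D-d$ coordinates of the tokens.*

### 4.2 Multi-Task Learning

**Theorem 4.2** (Multi-task setting). *Let $\mathcal A$ be a learner of size $M$, let $\delta\in(0,1)$ and $K\in\mathbb N$, and let $m\ge2R\log(16R/\delta)$. In time $\operatorname{poly}(M,m,K,1/\delta)$ one can compute a Gaussian auxiliary task and polynomially bounded $D,N,\zeta,\beta,\lambda,\sigma_0,\eta,\eta',t_0$ with the following properties.*

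- *The auxiliary label is independent of the first $d$ coordinates of the tokens.*
- *For every consistent $S$ and every $L\ge R$, with probability at least $1-\delta$ over $S_2$ and the initialization,*

$$\operatorname{sign}f_1^{t}(\mathbf x)=\mathcal A(S)(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal X\text{ and }t_0\le t\le Kt_0.$$

The auxiliary task is fixed before the target is chosen. Its dependence on the learner can be removed as well.

**Corollary 4.3** (One task for all problems). *Given $d,n,M,\delta$, a randomized polynomial-time procedure chooses a Gaussian auxiliary task and polynomially bounded hyperparameters with the following property. Consider any target distribution with deterministic labels. Suppose that some randomized algorithm, with description length at most $\log_2M$ and running time at most $M$, outputs from $n/2$ examples a circuit of error at most $\epsilon$ with probability $1-\delta$. Then, with probability at least $1-3\delta$,*

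$$\operatorname{err}(f_1^{t_0})\le\epsilon+2\sqrt{\log(8M/\delta)/n}.$$

Thus two-task gradient descent learns every efficiently PAC-learnable class. This includes arbitrary parities, which have no efficient statistical query algorithm (Kearns, 1998).

**Theorem 4.4** (Two-layer networks). *Suppose instead that $\mathcal A$ outputs $\sum_{i\le R}c_i\sigma(\langle\mathbf P^{(i)},\mathbf x\rangle)$, with $c_i=\pm1$ and integer weights of magnitude at most $M$. Let $m\ge128R^2d^2M^2(d+\log(16/\delta))$. Then Theorem 4.2 holds with single-token inputs for both tasks, at every $\mathbf x$ where the learner's output is nonzero, with that output replaced by its sign.*

### 4.3 Discussion

Apply Theorem 4.2 or 4.4 to the learner that returns the consistent signed coordinate of smallest index, or the first label if there is none. In the problem of Theorem 4.1, each wrong signed coordinate survives $n$ examples with probability at most $2^{-n}$. Hence $\lceil\log_2(2d/\delta)\rceil$ examples give zero test error with probability $1-2\delta$, while single-task training needs $\Omega(d)$ examples.

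Training is itself an algorithm that uses polynomially many arithmetic operations and sees only $S$ of the target. Numerical precision aside, Corollary 4.3 is therefore as much as an independent task could achieve.

For the question in [MRL], this means that no amount of positive transfer certifies a shared feature. The theorem also applies to deliberately bad learners, so independence from the target does not rule out negative transfer either.

## 5 Proof Sketch of Main Results

This section states the lemmas. Appendix C combines them, and Appendix D proves them.

### 5.1 Important Lemma: Tensor-Power Latches

**Definition 5.1** (Program). A program has coins $\mathbf b\in\{\pm1\}^{k_0}$ and a register in $\mathbb Z^d\times\mathbb Z^R\times\mathbb Z^R$, starting from $\mathbf P_{-1}=\mathbf P_0=0$. Step $j\ge1$ computes

$$o_j=\mathbf 1[\ell_j>0],\qquad \mathbf P_j=\mathbf P_{j-1}+o_j\mathbf A_j,$$

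where $\mathbf A_j$ is a fixed integer vector. There are two kinds of steps.

- In a *logic step*, $\ell_j$ is a constant in $\mathbb Z+\frac12$ plus an integer combination of coins and earlier bits.
- In a *reading step*, $\mathbf A_j=0$, and $\ell_j$ is such a constant plus one coordinate of an externally supplied answer $\mathbf G_j\in\mathbb Z^d$.

An idle step has $\ell_j=-\frac12$ and $\mathbf A_j=0$. A finished program idles. The size of a program includes the magnitudes of its coefficients.

We simulate programs by recursions with step $\tau$, in which iteration $t$ occurs at *time* $t\tau$. "During step $j$" means $|t\tau-j|\le\frac12$. Fix an integer horizon $T$, a tolerance $\mu\le1$ and a bound $F'$.

A real register $\mathbf p^t=(\mathbf p^{\rm in},\mathbf q,\mathbf k)$ *tracks* an execution if, during each step $j\ge0$, it is within $\mu$ of the segment $[\mathbf P_{j-1},\mathbf P_j]$. A force $\mathbf g^t$ is *admissible* if $\|\mathbf g^t\|_\infty\le F'$ and, during each reading step $j$, its $\mathbf p^{\rm in}$ block is within $1/16$ of $\mathbf G_j$.

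In Lemmas 5.2–5.4, all constructed objects have polynomial size and are computable in polynomial time.

**Lemma 5.2** (Latches). *For every program there are a polynomial $\Phi(\mathbf b,\mathbf w)$ of degree at most 6, where $\mathbf w=(\mathbf p,\mathbf v,c)$, a box $\mathcal B$ and a number $\xi\in(0,\mu/4]$ with the following property. Fix coins and answers, and let $\tau\le\xi$. Suppose that $\|\mathbf w^t\|_\infty\le\xi$ at some time at most $\xi$, and that afterwards*

$$\mathbf w^{t+1}=\mathbf w^t+\tau\big[\nabla_{\mathbf w}\Phi(\mathbf b,\mathbf w^t)+\mathbf g^t+\mathbf e^t\big].$$

*Here $\mathbf g^t$ is admissible and supported on $\mathbf p$, and $\|\mathbf e^t\|_\infty\le\xi$. Then, until time $T$, $\mathbf w^t\in\mathcal B$ and $\mathbf p^t$ tracks the execution.*

A unit with a negative head feels the opposite force, and ReLU has no odd Hermite components above degree one. The next lemma handles both facts and supplies the coins. Let $\mathbf z=(\mathbf w,\mathbf b^+,\mathbf b^-)$, with $\mathbf b^\pm$ indexed by $0,\dots,k_0$. Put $\varkappa(\mathbf z)=(b_0^+)^2-(b_0^-)^2$.

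**Lemma 5.3** (Coins). *Given also $m$ and $\delta$, there are numbers $\sigma_1,\tau_0>0$ and a polynomial $\Psi(\mathbf z)$. Its monomials have degrees in $\{1,2,4,6,8\}$, and exchanging $\mathbf b^+$ with $\mathbf b^-$ negates it. With probability $1-\delta/4$, each of $m$ independent points $\mathbf z^0\sim\mathcal N(0,\sigma_1^2\mathbf I)$ has the following property.*

*Let $s=\pm1$ and $\tau\le\tau_0$. Suppose that*

$$\mathbf z^{t+1}=\mathbf z^t+\tau\big[s\nabla\Psi(\mathbf z^t)+\mathbf g^t+\mathbf e^t\big],$$

*where $\mathbf g^t$ is admissible and supported on $(\mathbf p,\mathbf b^\pm)$, and $\|\mathbf e^t\|_\infty\le\xi/2$. Then, until time $T$:*

- *$\mathbf z^t$ stays in $\mathcal B'=\{\mathbf w\in\mathcal B,\ \|\mathbf b^\pm\|_\infty\le2\}$;*
- *$\mathbf p^t$ tracks the execution whose coins are the initial signs of $b^s_1,\dots,b^s_{k_0}$;*
- *$|s\varkappa(\mathbf z^t)-1|\le\mu$ from time $1/2$ onward.*

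### 5.2 From the Network to the Potential

Write $\mathbf U=\sigma_0\bar{\mathbf U}$ and $\mathbf a_k=\sigma_0\bar{\mathbf a}_k$. For a small $\varepsilon$, write the leading coordinates of row $\bar{\mathbf u}_r$ as $\varepsilon\mathbf z_r$, with $\mathbf p_r^{\rm in}$ in the first $d$ positions.

By homogeneity, $f_1=\sigma_0^2\varepsilon\hat f$ on target inputs. Here $\hat f$ is network (1) with input weights $\mathbf p^{\rm in}_r$, recurrent matrix $\mathbf W$ and head $\bar{\mathbf a}_1$. Define

$$\mathbf F=\sum_{(\mathbf x,y)\in S}2|\ell'(yf_1(\mathbf x))|\,y\,\nabla\hat f(\mathbf x),\qquad \mathcal I=-\sum_{r,r'}s_{2,r}W_{rr'}\varkappa(\mathbf z_r)\langle\mathbf q_r,\mathbf k_{r'}\rangle.$$

Let $\mathbf F_r$ and $\mathbf F_W$ be the blocks of $\mathbf F$ for $\mathbf p_r^{\rm in}$ and $\mathbf W$.

**Lemma 5.4** (Reduction). *Given $\Psi,\sigma_1,\tau$, numbers $\omega,Z,F\ge1$ and $\xi'>0$, there are a Gaussian auxiliary task and hyperparameters, with $\sigma_0\le\xi'$, such that the $\mathbf z_r^0$ are i.i.d. $\mathcal N(0,\sigma_1^2\mathbf I)$. The auxiliary label is independent of the first $d$ coordinates of the tokens.*

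*With probability $1-\delta/2$, $\mathbf W^0$ is within $\xi'$ of zero and the following holds. As long as $t\tau\le T$, $\mathbf z_r\in\mathcal B'$, $|W_{rr'}|\le3Z$ and $\|\mathbf F\|_\infty\le F$, the next heads satisfy $|\bar a_{k,r}-s_{k,r}|\le\xi'$, and*

$$\mathbf z_r^{t+1}=\mathbf z_r^t+\tau\big[s_{2,r}\nabla\Psi(\mathbf z_r^t)+\omega\nabla_{\mathbf z_r}\mathcal I+\mathbf F_r+\mathbf e_r\big],\tag{3}$$

$$\mathbf W^{t+1}=(1-\tau)\mathbf W^t+\tau\big[\nabla_{\mathbf W}\mathcal I+\mathbf F_W/\omega+\mathbf E\big].\tag{4}$$

*All entries of $\mathbf e_r$ and $\mathbf E$ have magnitude at most $\xi'$.*

### 5.3 Reading Stage

While $\mathbf W$ is small, the target force on unit $r$ is close to $\mathbf G_{S'}(\mathbf p_r^{\rm in})$, where $S'=s_{1,r}S$ and

$$\mathbf G_{S'}(\mathbf p)=\sum_{(\mathbf x,y)\in S'}y\,\mathbf 1[\langle\mathbf p,\mathbf x\rangle>0]\,\mathbf x.$$

Let $\chi(S')$ be the label of the lexicographically first input. The sample $S^*=\chi(S')S'$ is the same for all units, so they can all compute the circuit $\mathcal A(S^*)$.

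Each unit takes a *role* $\rho\in[R]$. With $Z=10m$, the role determines its final input weights and its parent gates.

| Role | Input weights | Parents |
|---|---|---|
| $\rho\le d$ | $\mathbf e_\rho$ | none |
| $d<\rho<R$ | $\mathbf e_1$ | the inputs of gate $\rho$ |
| $\rho=R$ | $Z\mathbf e_1$ | gate $i_{\chi(S')}$ |

**Lemma 5.5** (The program). *For any $\Delta\in\mathbb N$ there is a polynomial-size program, independent of $S$, with the following behavior under the answers $\mathbf G_j=\mathbf G_{S'}(\mathbf P^{\rm in}_{j-1})$. Its coins select a uniform role $\rho$. Except with probability $\delta/(8m)$, it runs two stages.*

1. *In the reading stage, $\mathbf q$ stays zero. All reading steps occur here, at points where $\langle\mathbf P^{\rm in},\mathbf x\rangle$ is odd for every $\mathbf x\in\mathcal X$. The stage ends with the tabulated input weights and $\mathbf k=\mathbf e_\rho$.*
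2. *The wiring stage has rounds $1,\dots,R$, each ending with $\Delta$ idle steps. The only change is in round $\rho$, when $q_i$ is raised to $2Z$ for each parent $i$.*

*All register entries are bounded by a polynomial $Q\ge2Z$ that does not depend on $\Delta$.*

### 5.4 Wiring Stage

Equation (4) draws $\mathbf W$ toward $\mathbf W^*$, where $W^*_{rr'}=-2Z$ if $\rho_{r'}$ is a parent of unit $r$, and $W^*_{rr'}=0$ otherwise. These weights are large, so the target gradient could grow exponentially in $L$. Wiring NOR gates one at a time prevents this.

Set

$$\mu_1=\frac1{1000\,ndQm^2},\qquad \mu=\frac{\mu_1}{100RQ},\qquad F=32\,ndQ^2m^2.\tag{5}$$

Call a parameter state *orderly* if the normalized heads are within $\mu$ of their initial signs and $\mathbf W$ is within $\mu_1$ of a matrix $\mathbf W^\circ$ such that one of the following holds.

- **(a)** $\mathbf W^\circ=0$, and $\|\mathbf p_r^{\rm in}\|_\infty\le Q+\mu$ for all $r$.
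- **(b)** All $\mathbf p_r^{\rm in}$ are within $\mu$ of their final values. For some $i\le R+1$, rows of $\mathbf W^\circ$ with role below $i$ equal those of $\mathbf W^*$, rows with role above $i$ vanish, and rows with role $i$ lie entrywise between those of $\mathbf W^*$ and zero.

**Lemma 5.6** (Bounded gradients). *Suppose that $\sigma_0\le\mu$ and that every pair in $[R]\times\{\pm1\}$ occurs as $(\rho_r,s_{1,r})$. In an orderly state:*

1. *$\|\mathbf F\|_\infty\le F$, for every $L$.*
2. *In case (a), if $\mathbf p_r^{\rm in}$ is within $\mu$ of a reading point $\mathbf P^{\rm in}$, then $\mathbf F_r$ is within $1/16$ of $\mathbf G_{s_{1,r}S}(\mathbf P^{\rm in})$.*
3. *In case (b) with $i=R+1$ and $L\ge R$, we have $\operatorname{sign}\hat f=\mathcal A(S)$ on $\mathcal X$.*

## 6 Conclusion and Future Work

An auxiliary task that is independent of the target can give gradient descent on a standard network the full power of efficient learning. The result describes what is possible, and does not claim that natural tasks act this way. The auxiliary polynomial is engineered, the polynomial bounds are large, and the logits remain small. The guarantee covers any prescribed polynomial time window, but not the limit $t\to\infty$. It remains to treat plain deep feedforward networks, and to find conditions on auxiliary tasks under which transfer does imply shared features.

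## A Preparation for the Proofs

**Choice of constants.** We choose a fixed number of constants in succession. Each must only exceed, or fall below the reciprocal of, a polynomial in the earlier ones. All are therefore polynomially bounded.

**Barriers.** Suppose that a scalar recursion moves by less than $b-a$ per iteration and has nonpositive increments on $[a,b]$. If it starts at or below $b$, it never exceeds $b$. Our forces are polynomially bounded on the relevant boxes. We take $\tau$ small enough for this observation, and its mirror image, to apply to every interval named below.

**Hermite identity.** Let $\varphi(\varrho)=\mathbb E\sigma(g+\varrho)$ for $g\sim\mathcal N(0,1)$, so that $\varphi''$ is the Gaussian density. Let $\mathrm{He}_\alpha$ be a product of monic Hermite polynomials of total degree $k\ge1$. Gaussian integration by parts gives

$$\mathbb E\big[\mathrm{He}_\alpha(\mathbf x)\,\sigma(\langle\mathbf u,\mathbf x\rangle+\varrho)\big]=\mathbf u^\alpha\|\mathbf u\|^{1-k}\varphi^{(k)}(\varrho/\|\mathbf u\|).\tag{6}$$

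The numbers $\hat\sigma_k=\varphi^{(k)}(0)$ are nonzero for $k\in\{1,2,4,6,8\}$.

## B Single-Task Learning

*Proof of Theorem 4.1.* Condition on $S$, and let $\mathbf x,\tilde{\mathbf x}$ be two rows absent from it. The reflection along $\mathbf x-\tilde{\mathbf x}$ exchanges them. It fixes all other rows and the last $D-d$ coordinates.

This reflection fixes $S$ and preserves the laws of the initialization and of the auxiliary sample. Gradient descent commutes with orthogonal changes of input coordinates. Hence $f_1^t(\mathbf x)$ and $f_1^t(\tilde{\mathbf x})$ have the same law.

If the two rows have opposite labels, their error probabilities sum to at least 1. Column $j$ is balanced, so there are at least $d/2-n$ disjoint pairs of this kind. ∎

## C Multi-Task Learning

*Proof of Theorem 4.2.* Use the constants (5), together with $\omega=10F/\mu_1$ and $\Delta=\lceil\log(4Z/\mu_1)\rceil+1$. Take the program of Lemma 5.5, let $J$ be its length, and put $T=K(J+1)$.

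Let $F'$ be $F$ plus a bound on $\omega\|\nabla_{\mathbf z_r}\mathcal I\|_\infty$ over the region $|W_{rr'}|\le3Z$, $\|\mathbf b_r^\pm\|_\infty\le2$, $\|\mathbf p_r\|_\infty\le2Q$. Apply Lemmas 5.2 and 5.3. Choose $\tau\le\tau_0$ with $1/\tau$ an integer, and apply Lemma 5.4 with $\xi'=\xi/2$. Set $t_0=(J+1)/\tau$.

The coins of the units are uniform and independent of each other and of the head signs. The possible failures have these probabilities:

- Lemma 5.3 fails with probability at most $\delta/4$.
- Lemma 5.4 fails with probability at most $\delta/2$.
- Some unit's program fails with probability at most $\delta/8$.
- Some role and sign pair is missing with probability at most $2Re^{-m/(2R)}\le\delta/8$.

Assume that none occurs. We prove by induction, up to time $T$, that every unit satisfies the conclusions of Lemma 5.3 and that the state is orderly, in case (a) throughout the reading stage. This holds initially.

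Suppose it holds through iteration $t$. Lemma 5.6(1) bounds $\mathbf F$, so Lemma 5.4 gives (3), (4) and the bound on the heads. The interaction $\mathcal I$ does not involve $\mathbf p^{\rm in}$, $\mathbf v$ or $c$. By Lemma 5.6(2), the force $\omega\nabla_{\mathbf z_r}\mathcal I+\mathbf F_r$ has therefore been admissible so far. Any admissible initial segment can be continued admissibly, so the conclusions of Lemma 5.3 extend to iteration $t+1$.

It remains to control $\mathbf W^{t+1}$. Let $\tilde{\mathbf q}_r$ be the $\mathbf q$ block of the tracked point on the current segment. Then $\partial\mathcal I/\partial W_{rr'}$ is within $10RQ\mu=\mu_1/10$ of $-\tilde q_{r,\rho_{r'}}$. Indeed, in the reading stage $\tilde{\mathbf q}_r=0$ and $|\varkappa|\le4$. In the wiring stage, $\mathbf k_{r'}$ is within $\mu$ of $\mathbf e_{\rho_{r'}}$, and $s_{2,r}\varkappa(\mathbf z_r)$ is within $\mu$ of 1.

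The terms $\mathbf W^0$, $\mathbf F_W/\omega$ and $\mathbf E$ are also at most $\mu_1/10$ entrywise. By (4), $W_{rr'}$ is thus within $\mu_1/2$ of the unit-rate exponential moving average of $-\tilde q_{r,\rho_{r'}}$, started at zero.

This average lies between $W^*_{rr'}$ and 0, and vanishes before round $\rho_r$. After that round it is within $2Ze^{1-\Delta}\le\mu_1/2$ of $W^*_{rr'}$. Hence case (a) holds in the reading stage, and case (b) holds with index $i$ in round $i$. This completes the induction.

From time $J+1$ onward, case (b) holds with $i=R+1$. Lemma 5.6(3) finishes the proof. ∎

*Proof of Corollary 4.3.* Draw a random seed and a uniform permutation of $[n]$, and hard-wire both into the following learner. Permute the sorted sample, which restores its i.i.d. law, and split it into halves $S_a$ and $S_b$.

Run every program $\mathcal P$ of length at most $\log_2M$ for $M$ steps on both $S_a$ and $-S_a$, using the seed. Replace invalid outputs by a constant circuit. This gives at most $4M$ candidates $s\mathcal P(sS_a)$, with $s=\pm1$. Return one with the fewest errors on $S_b$. Break ties first by the program, and then in favor of $s=\chi(S)$.

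Negating $S$ negates the chosen function, so this is a learner of polynomial size. By Hoeffding's inequality, with probability $1-\delta$ all validation errors are accurate to $\sqrt{\log(8M/\delta)/n}$. Now apply Theorem 4.2. ∎

*Proof of Theorem 4.4.* Drop the first auxiliary token, the term $\pi_1$ in Appendix D.3, and the wiring stage. Then $\mathbf W$ affects neither task, (3) holds with $\mathcal I=0$, and case (a) of Lemma 5.6 always applies.

End the program by setting the input weights to $\mathbf P^{(\rho)}$ if $c_\rho=\chi(S')$, and to zero otherwise. Here $c_i$ and $\mathbf P^{(i)}$ describe $\mathcal A(S^*)$. The induction above shows that all units track their programs.

The ideal contributions to $\hat f(\mathbf x)$ are

$$X_r=s_{1,r}\,\mathbf 1[c_{\rho_r}=s_{1,r}\chi(S)]\;\sigma(\langle\mathbf P^{(\rho_r)},\mathbf x\rangle).$$

They are i.i.d. and bounded by $dM$, with mean $\mathcal A(S)(\mathbf x)/(2R)$. By Hoeffding's inequality, their average is within $1/(8R)$ of its mean for all $\mathbf x$, except with probability $\delta/8$. This event replaces the requirement that every role occur.

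Decrease $\mu$ if necessary so that $\mu\le1/(32RdM)$. Then $\hat f/m$ is within $1/(8R)$ of that average. Since $\mathcal A(S)(\mathbf x)$ is an integer, the signs agree whenever it is nonzero. ∎

## D Proof of Lemmas in Section 5

### D.1 Proof of Lemma 5.2

Pad the program with idle steps up to $T$. Let $\mathbf P(\mathbf v)=\sum_jv_j^3\mathbf A_j$. Obtain $\hat\ell_j$ from $\ell_j$ by replacing each $o_i$ with $v_i^3$, and $\mathbf G_j$ with the first $d$ coordinates of $\kappa(\mathbf p-\mathbf P(\mathbf v))$. Define $\Gamma_j=\hat\ell_j-B(c-j)^2$ and

$$\Phi=c-\frac\kappa2\|\mathbf p-\mathbf P(\mathbf v)\|^2+\sum_j\Big[\Lambda\Big(\frac{v_j^3}3-\frac{v_j^4}4\Big)+\gamma v_j\Gamma_j\Big].$$

The variable $c$ is a clock, and $v_j$ will store $o_j$. Since $v_j$ enters $\mathbf P$ and all the $\Gamma_i$ only through its cube,

$$\partial_{v_j}\Phi=\Lambda v_j^2(1-v_j)+\gamma\Gamma_j+v_j^2E_j,\tag{7}$$

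where $E_j$ is a polynomial independent of $\Lambda$.

**Constants.** Let $C\ge1$ bound $\sum_j\|\mathbf A_j\|_\infty$ and the sum of absolute coefficients of each $\ell_j$. Set

$$\mathcal B=\{\|\mathbf p\|_\infty\le8C+1,\ \|\mathbf v\|_\infty\le2,\ |c|\le T+1\}.$$

Choose the following in order.

1. $\kappa\ge1$ with $(F'+1)/\kappa\le\mu/3$ and $20C\kappa e^{-\kappa/7}\le\mu/100$.
2. $B\ge16(1+\max_{j,\mathcal B}|\hat\ell_j|)$.
3. $\gamma\le1$ such that the terms containing $\gamma$ in $\partial_c\Phi$ and $\nabla_{\mathbf p}\Phi$ total at most $1/(100T)$ in each coordinate on $\mathcal B$.
4. $M_1\ge1$ bounding all $|\Gamma_j|$ and $|E_j|$ on $\mathcal B$.
5. $\nu$ with $400C\kappa\nu\le\mu$ and $20\nu/\gamma\le(8B)^{-1/2}$.
6. $\Lambda=100M_1/\nu^3$ and $v_*=\sqrt{\gamma/(24\Lambda)}\le\nu$.
7. $\xi\le\min\{v_*,\gamma/8,1/(100T),1/\kappa\}$, small enough for the barrier arguments.

The next three paragraphs keep the trajectory in $\mathcal B$, by induction on $t$.

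**Clock.** Its speed is within $1/(50T)$ of 1, so $|c-t\tau|\le1/20$. Outside the time window $[j-\frac13,j+\frac13]$ we thus have $|c-j|\ge1/4$, and hence $\Gamma_j\le-1$.

**Register.** For some $\|\tilde{\mathbf e}^t\|_\infty\le1/50$,

$$\mathbf p^{t+1}=(1-\tau\kappa)\mathbf p^t+\tau\kappa\big[\mathbf P(\mathbf v^t)+(\mathbf g^t+\tilde{\mathbf e}^t)/\kappa\big].\tag{8}$$

The bracket has norm at most $8C+1$, and so does $\mathbf p^t$.

**Latches.** The last two terms of (7) and the error total at most $6M_1$ in magnitude. The force on $v_j$ is therefore at least $1/\nu$ on $[-\nu,-\nu/2]\cup[\nu/2,1-\nu/2]$, and negative on $[1+\nu/2,1+\nu]$. We obtain three facts.

- **(L1)** Always $v_j\in[-\nu,1+\nu]$. Once $v_j\ge1-\nu$, it stays there.
- **(L2)** If $\Gamma_j\le-1/4$ has held so far, then $|v_j|\le\nu$. Indeed, on $[0,v_*]$ the force is at most $3\Lambda v_*^2-\gamma/4+\xi\le0$.
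- **(L3)** If $\Gamma_j\ge1/4$ for a duration $20\nu/\gamma$, then $v_j\ge1-\nu$ at its end. Indeed, the force is at least $\gamma/8$ on $[-\nu,\nu/2]$, and at least $1/\nu$ on $[\nu/2,1-\nu]$.

**Induction over steps.** Tracking during step 0 follows from (8) and (L2). Suppose that every $v_i$ with $i<j$ is within $\nu$ of $o_i$ from time $i+1/3$ onward.

During $[j-\frac23,j+\frac23]$, fact (L2) keeps all later latches within $\nu$ of zero. Hence $\mathbf P(\mathbf v)$ is within $4C\nu$ of the segment $[\mathbf P_{j-1},\mathbf P_j]$. By (8), the distance from $\mathbf p$ to this segment during step $j$ is at most

$$4C\nu+(F'+1)/\kappa+20Ce^{-\kappa/7}\le\mu.$$

Next, $|\hat\ell_j-\ell_j|\le1/8$ throughout window $j$. For a logic step, the difference is at most $4C\nu$. For a reading step, the segment is a single point. Applying (8) from time $j-\frac12$ and using admissibility bounds the difference by

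$$8C\kappa\nu+\tfrac1{16}+\tfrac1{50}+20C\kappa e^{-\kappa/7}\le\tfrac18.$$

Recall that $|\ell_j|\ge1/2$. If $o_j=0$, then $\Gamma_j\le-3/8$ at all times, and (L2) applies. If $o_j=1$, then $\Gamma_j\ge1/4$ while $|c-j|\le(8B)^{-1/2}$. This period lies inside the window and lasts at least $(8B)^{-1/2}$, so (L3) and (L1) apply. In both cases $v_j$ is within $\nu$ of $o_j$ from time $j+1/3$ onward. ∎

### D.2 Proof of Lemma 5.3

Split $\Phi=\Phi_{\rm ev}+\Phi_{\rm odd}$ by the parity of the total degree in $(\mathbf b,\mathbf w)$. Substitute $b_i=b_i^++b_i^-$ for $0\le i\le k_0$. With $\phi(b)=b^2/2-b^4/4$, define

$$\Psi=\Lambda'\Big\{\nu'(b_0^+-b_0^-)+\sum_{i=0}^{k_0}\big[\phi(b_i^+)-\phi(b_i^-)\big]\Big\}+\varkappa\cdot(\Phi_{\rm ev}+b_0\Phi_{\rm odd}).$$

The claims about degrees and exchange are immediate. By the exchange symmetry, we may assume $s=1$.

Call $(\mathbf b^+,\mathbf b^-)$ *settled* if it is within $2\nu'$ of $(\mathbf b^*,0)$ for a sign vector $\mathbf b^*$ with $b_0^*=1$. At $(\mathbf b^*,0)$ itself, $\nabla_{\mathbf w}\Psi=\nabla_{\mathbf w}\Phi(\mathbf b^*,\cdot)$. Choose $\nu'\le\xi/100$ so that, at settled points of $\mathcal B'$, this identity holds within $\xi/2$ and $|\varkappa-1|\le\mu$.

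Choose $\sigma_1$, the reciprocal of an integer, and then $\nu''\le\nu'$, so that with probability $1-\delta/4$ all initial coordinates have magnitude in $[\nu'',\nu'/2]$. Gaussian tail and density bounds allow polynomially bounded choices.

Let $M_2\ge1$ bound, on $\mathcal B'$, the total force apart from the term containing $\Lambda'$. Set $\Lambda'=100M_2^2/(\xi\nu'')$. That term has magnitude at least $\Lambda'\nu''/4$ in each of these regions:

- For $i\ge1$ and $|b_i^+|\in[\nu''/2,1-\nu']$, it points away from zero.
- For $b_0^+\in[-3\nu'/4,1-\nu']$, it is positive.
- For $|b_i^+|\in[1+\nu',2]$ or $|b_i^-|\in[3\nu'/2,2\nu']$, it points toward zero.

The net speed in these regions is at least $20M_2/\xi$. For small $\tau_0$, the coins therefore settle by time $\xi/(2M_2)$ and remain settled. For $i\ge1$, $b_i^*$ is the initial sign of $b_i^+$.

Before settling, $\mathbf w$ moves by at most $\xi/2$, so $\|\mathbf w\|_\infty\le\xi$. Afterwards Lemma 5.2 applies. ∎

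### D.3 Proof of Lemma 5.4

**Construction.** Write $\Psi=\sum_\alpha\psi_\alpha\mathbf z^\alpha$, and name the leading input coordinates after the coordinates of $\mathbf z$. Define

$$\pi_0=\sum_\alpha\frac{\psi_\alpha\,\varepsilon^{2-|\alpha|}}{\hat\sigma_{|\alpha|}}\mathrm{He}_\alpha(\mathbf x),\qquad \pi_1=-\frac{\omega\,\varkappa(\mathbf x)\langle\mathbf x_{\mathbf q},\mathbf x'_{\mathbf k}\rangle}{\varepsilon^2\hat\sigma_1\hat\sigma_4}.$$

Put $\pi_*=\pi_0+\pi_1/\zeta$ and $\pi=\theta\pi_*$. Exchanging the $\mathbf b^+$ and $\mathbf b^-$ coordinates of $\mathbf x$ negates $\pi$. The label thus has mean zero given the first $d$ coordinates of both tokens, and so it is independent of them.

We choose $\varepsilon,\zeta,\theta,N,\sigma_0$ in this order, with $1/\varepsilon$ an integer, and set

$$D=(\varepsilon\sigma_1)^{-2},\quad\beta=n\theta\varepsilon,\quad\lambda=\tfrac12\theta\sigma_0^2\varepsilon^2\omega,\quad\eta=2\tau/\theta,\quad\eta'=\tau/\lambda.$$

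Then $\mathbf z_r^0\sim\mathcal N(0,\sigma_1^2\mathbf I)$.

Write $f_2=\sigma_0^2\bar f_2$. Take gradients in $(\bar{\mathbf U},\mathbf W,\bar{\mathbf a})$, and let $\mathbf V$ be $-2/(\theta\sigma_0^2)$ times the gradient of the two data terms of (2):

$$\mathbf V=\varepsilon^2\sum_S2|\ell'|\,y\nabla\hat f+\frac1{\theta N}\sum_{S_2}2|\ell'|\,y\nabla\bar f_2.\tag{9}$$

Gradient descent is exactly

$$(\bar{\mathbf U},\bar{\mathbf a})\leftarrow(1-\tau\sigma_0^2\varepsilon^2\omega)(\bar{\mathbf U},\bar{\mathbf a})+\tau\mathbf V_{U,a},\qquad \mathbf W\leftarrow(1-\tau)\mathbf W+\frac{\tau}{\varepsilon^2\omega}\mathbf V_W.\tag{10}$$

**The auxiliary gradient.** Consider the region where $\|\bar{\mathbf u}_r\|,|\bar a_{k,r}|\in[\frac12,2]$ and $|W_{rr'}|\le3Z$. We claim that, with probability $1-\delta/4$, the second term of (9) differs from $\nabla\mathcal C$ by at most $\varepsilon^3$ in Euclidean norm, uniformly on this region. Here

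$$\mathcal C=\varepsilon^2\sum_r\bar a_{2,r}\Big[\|\bar{\mathbf u}_r\|\,\Psi\Big(\frac{\mathbf z_r}{\|\bar{\mathbf u}_r\|}\Big)-\frac{\omega\varkappa(\mathbf z_r)}{\|\bar{\mathbf u}_r\|^3}\sum_{r'}W_{rr'}\langle\mathbf q_r,\mathbf k_{r'}\rangle\Big].$$

There are four approximations. In each, "poly" depends only on parameters already chosen.

*First token.* We have

$$\bar f_2=\sum_r\bar a_{2,r}\,\sigma(\langle\bar{\mathbf u}_r,\mathbf x\rangle+\zeta\varrho_r),\qquad\varrho_r=\sum_{r'}W_{rr'}\sigma(\langle\bar{\mathbf u}_{r'},\mathbf x'\rangle).$$

In $\mathbb E[\pi_*\bar f_2]$, integrate over $\mathbf x$ using (6). The right side of (6) and its $\mathbf u$-gradient have bounded first and second derivatives in $\varrho$. We may therefore expand both this expectation and its gradient in $\zeta$.

The zeroth-order term of $\pi_0$ gives the first part of $\mathcal C$. The zeroth-order term of $\pi_1/\zeta$ vanishes because $\mathbb E\mathbf x'=0$. Its first-order term gives the second part of $\mathcal C$, since $\varkappa(\mathbf x)x_{q_i}$ is a difference of Hermite polynomials of degree 3 and $\mathbb E[x'_{k_i}\sigma(\langle\bar{\mathbf u}_{r'},\mathbf x'\rangle)]=\hat\sigma_1\varepsilon k_{r',i}$. Thus

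$$\big\|\mathbb E[\pi_*\nabla\bar f_2]-\nabla\mathcal C\big\|\le\zeta\cdot\mathrm{poly}.$$

Differentiation under the expectation is valid because $\bar f_2$ is locally Lipschitz in the parameters and, at each point of the region, differentiable for almost every input.

*Labels.* Since $|\tanh u-u|\le|u|^3$, replacing $\pi_*$ by $y/\theta$ changes this expectation by at most $\theta^2\cdot\mathrm{poly}$.

*Sampling.* Each coordinate of $\nabla\bar f_2$ is a combination of polynomially many functions of the form "one input coordinate times one or two activation indicators." The coefficients are at most polynomial and do not depend on the example.

On $N$ examples, the first token produces at most $(N+1)^{mD}$ activation patterns. Given that pattern, each second-token preactivation is linear in $(m+1)D$ fixed features. Each indicator product therefore has at most $(N+1)^{3mD}$ patterns. Symmetrization and Massart's finite-class lemma bound the expected uniform sampling error by $\mathrm{poly}\cdot\sqrt{\log(N+1)/N}$.

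*Loss derivative.* We have $\big|2|\ell'(u)|-1\big|\le|u|/2$. Inserting this factor costs at most $\sigma_0^2\cdot\mathrm{poly}$ times the sample mean of $\|\mathbf x\|^2+\|\mathbf x'\|^2$.

Markov's inequality and successive choices of $\zeta,\theta,N,\sigma_0$ prove the claim.

**Rescaling.** View $\mathcal C/\varepsilon^2$ as a function of the $\mathbf z_r$, $\mathbf W$, the heads and the row norms. Under the hypotheses of the lemma, its first and second derivatives on the region above are bounded by a polynomial independent of $\varepsilon$. In the rest of the proof, "poly" is also independent of $\varepsilon$.

The coordinates of $\bar{\mathbf u}_r$ outside $\mathbf z_r$ enter $\mathcal C$ only through the row norm, and the target does not involve them. By (10), these coordinates move at Euclidean speed at most $\varepsilon^2\mathrm{poly}$. The same holds for the heads.

By Chebyshev's inequality, with probability $1-\delta/4$ these coordinates initially have norm $1\pm\varepsilon\,\mathrm{poly}$ in every row, and $\mathbf W^0$ is within $\xi'$ of zero. Inductively, all row norms are then $1\pm\varepsilon\,\mathrm{poly}$ and all heads are $s_{k,r}\pm\varepsilon\,\mathrm{poly}$. For small $\varepsilon$, the iterates thus remain in the region.

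Substitute these values into (10), and divide the leading coordinates by $\varepsilon$. This gives (3) and (4) with errors $\varepsilon\,\mathrm{poly}$. Choose $\varepsilon$ to make these at most $\xi'$. ∎

### D.4 Proof of Lemma 5.5

Logic steps can copy a coin, using $\ell=b_i-\frac12$, and compute NAND, using $\ell=\frac32-o-o'$. They can therefore evaluate any circuit. Reading steps with all half-integer thresholds between $-n$ and $n$ recover an answer exactly.

A computed bit can add a signed power of two to a register coordinate. Hence the register can be moved to any computed vector with polynomially bounded entries.

Use coins to draw $\mathbf H$ uniformly from $\{0,\dots,H_0-1\}^d$, where $H_0\ge8mn^2/\delta$ is a power of two. Except with probability $n^2/H_0$, distinct inputs of $S$ have distinct values of $\langle\mathbf H,\mathbf x\rangle$.

Read at $2\mathbf H+(1-2i)\mathbf e_1$ for every integer $i$ with $-dH_0\le i\le dH_0+1$. The inner product with $\mathbf x$ is odd, and it is positive exactly when $\langle\mathbf H,\mathbf x\rangle\ge i$. The answers for $i$ and $i+1$ thus differ by

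$$\sum_{(\mathbf x,y)\in S':\ \langle\mathbf H,\mathbf x\rangle=i}y\,\mathbf x.$$

This sum involves at most one distinct input. Its first coordinate is that input's label times its multiplicity, and dividing by that coordinate gives the input. The program has now recovered $S'$.

It computes $\chi(S')$ and $\mathcal A(S^*)$, draws $\rho$ from fresh coins, and writes the input weights and $\mathbf k$. Round $i$ has one step for each $i'<i$, which adds $2Z$ to $q_{i'}$ if $\rho=i$ and $i'$ is a parent. These steps are followed by $\Delta$ idle steps. ∎

### D.5 Proof of Lemma 5.6

Fix $\mathbf x\in\mathcal X$, and let $\mathbf h_l$ be the hidden states of $\hat f$. We have $\mathbf W^\circ\le0$ entrywise and $d\mu+2dQm\mu_1\le1/4$. By induction, $\|\mathbf h_l\|_\infty\le2dQ$. The errors in the input and recurrent weights therefore contribute at most $1/4$ to any preactivation.

Let $\mathbf D_l$ be the diagonal matrix indicating the active units at step $l$, and let $\mathbf N_l=\mathbf D_{l+1}\mathbf W^\circ\mathbf D_l$. We claim that $\mathbf N_{l+1}\mathbf N_l=0$. This is clear in case (a).

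In case (b), call a unit *wired* if its role is below $i$. Its parent units, those whose roles are its parents, are also wired. We show by induction on $l$ that each wired unit has value 0 or at least $3/4$.

- If no parent unit was active at the previous step, its preactivation is within $1/4$ of $-1$, $1$ or $Z$.
- Otherwise its preactivation is at most $Z+\frac14-\frac32Z<0$.

An active wired unit thus had no active parent unit at the previous step. So only rows of role $i$ can be nonzero in $\mathbf N_l$. The columns of role $i$ vanish in $\mathbf W^\circ$, which proves the claim.

**Part 1.** Put $\mathbf J_l=\mathbf D_{l+1}\mathbf W\mathbf D_l$. In operator norm, $\|\mathbf J_l\|\le3Zm$, and the claim gives

$$\|\mathbf J_{l+1}\mathbf J_l\|\le4Zm^2\mu_1+m^2\mu_1^2\le\tfrac12.$$

The backpropagated vectors are $\boldsymbol\delta_L=\mathbf D_L\bar{\mathbf a}_1$ and $\boldsymbol\delta_l=\mathbf J_l^\top\boldsymbol\delta_{l+1}$. Hence

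$$\sum_l\|\boldsymbol\delta_l\|_2\le4\sqrt m\,(1+3Zm)\le8Qm^2.$$

Every entry of $\nabla\hat f$ is therefore at most $16dQ^2m^2$ in magnitude. Multiplying by $2n$ gives $F$.

**Part 2.** Now $\|\mathbf W\|\le m\mu_1$, so the terms with $l<L$ contribute at most $8nm^{3/2}\mu_1\le1/32$ to $\mathbf F_r$. At $l=L$, unit $r$ is active exactly when the odd integer $\langle\mathbf P^{\rm in},\mathbf x\rangle$ is positive.

Also $|f_1|\le4mdQ\sigma_0^2$ and $|\bar a_{1,r}-s_{1,r}|\le\mu$. So $2|\ell'|\bar a_{1,r}$ is within $1/(32n)$ of $s_{1,r}$. Summing over $S$ gives a total error of at most $1/16$.

**Part 3.** All units are wired and every role is occupied. By induction on $\rho<R$, for $l\ge\rho$ a unit of role $\rho$ is active exactly when gate $\rho$ of $\mathcal A(S^*)$ has value 1.

At step $L\ge R$, a unit of role $R$ is therefore active exactly when $s_{1,r}\chi(S)=\mathcal A(S^*)(\mathbf x)$. By label symmetry, this says that $s_{1,r}=\mathcal A(S)(\mathbf x)$.

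At least one such unit exists, and it contributes at least $(Z-\frac14)/2>4m$ with the correct sign. Units of the other roles contribute at most $5m/2$ in total magnitude. Hence $\operatorname{sign}\hat f(\mathbf x)=\mathcal A(S)(\mathbf x)$. ∎
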